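# Deterministic Sparse Fourier Approximation in Almost Optimal Time via Trees of Primes

Claude

*Autonomous unpublished manuscript*

## Abstract

The significant Fourier transform (SFT) problem asks for the Fourier coefficients that carry at least a $\tau$-fraction of the energy of a function $f$, given oracle access to $f$. Akavia gave a deterministic SFT algorithm for unit-norm functions over $\mathbb Z_N$ whose running time is polynomial in $\log N$, $1/\tau$ and a bound $t$ on $L_1(\widehat f)$. In this paper we determine the exponents of this polynomial. Let $Q=(t^2/\tau)\log N$, and assume $Q\le N$ (otherwise the FFT is fast enough). We give a deterministic algorithm for unit-norm functions over any $\mathbb Z_N$ which is:

1. Almost optimal. Its query complexity and its running time, including the construction of the queries, are $Q^{1+o(1)}$. For $t\ge3$, $\tau\le 1/144$ and functions of norm between 1 and 2, every deterministic algorithm needs $\Omega(Q/\log Q)$ queries.
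2. Robust to independent noise of expected absolute value $\sqrt\tau/3$, in place of $\tau/3$. This is optimal up to a constant factor.

Our main tool is an explicit family of generalized arithmetic progressions that hashes frequencies with an almost optimal number of hash functions and of buckets. It is obtained by attaching a different prime to every internal node of a tree.

## 1 Introduction

When only the large Fourier coefficients of a function are wanted, they can be found without reading the whole function. Call a frequency $\alpha$ *$\tau$-significant* if $|\widehat f(\alpha)|^2\ge\tau\|f\|_2^2$. Randomized algorithms find all such frequencies in time polynomial in $\log N$ and $1/\tau$ [GL89, KM93, AGS03].

A deterministic algorithm needs a promise on $f$. Following Kushilevitz and Mansour [KM93], we are promised that $L_1(\widehat f)=\sum_\alpha|\widehat f(\alpha)|\le t$. Normalize $\|f\|_2=1$ and write $k=t/\sqrt\tau$. The following deterministic algorithms are known over $\mathbb Z_N$.

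- Akavia [Aka10, Aka14] achieves time $\mathrm{poly}(\log N,1/\tau,t)$. The main theorem of [Aka10] allows *$\tau/3$-random noise*. Here $\eta$ is a $\nu$-random noise if the values $\eta(x)$ are independent and $\mathbb E|\eta(x)|\le\nu$ for every $x$.
- Merhi, Zhang, Iwen and Christlieb [MZIC19], building on Iwen [Iwe10], achieve time $O(k^2\log^{11/2}N/\log k)$. Their theorem is stated for $\ell_2$ approximation, but it rests on entrywise estimates of the kind needed here.
- Li and Nakos [LN20] achieve, for $N$ a power of two, $O(k^2\log^2N)$ queries and time $O(k^2\log^3N)$. They also achieve $O(k^2\log N)$ queries and time $O(Nk\log^2N)$. In both cases, finding the queries takes additional time $\mathrm{poly}(N)$.

The motivating regime of [Aka10] is the *local* one, where $t$ and $1/\tau$ are polylogarithmic in $N$. In this regime the bounds above differ polynomially from each other and from the lower bounds.

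### 1.1 Main Result: An Almost Optimal & Robust SFT Algorithm

We state our result for an absolute threshold $\varepsilon$. For $\|f\|_2\ge1$, taking $\varepsilon=\sqrt\tau$ finds all the $\tau$-significant coefficients. Time is counted in operations on $O(\log N)$-bit words.

**Theorem 1.** *There is a deterministic algorithm with the following properties. It is given $N$ and $0<\varepsilon\le t$ such that $Q:=(t/\varepsilon)^2\log N\le N$, and oracle access to $f'=f+\eta$, where $f\colon\mathbb Z_N\to\mathbb C$ satisfies $L_1(\widehat f)\le t$. It outputs pairs $(\alpha,val_\alpha)_{\alpha\in L}$ such that:*

- *$L$ contains every $\alpha$ with $|\widehat f(\alpha)|\ge\varepsilon$, and no $\alpha$ with $|\widehat f(\alpha)|<\varepsilon/5$.*
- *$|val_\alpha-\widehat f(\alpha)|\le\varepsilon/2$ for every $\alpha\in L$.*

*This always holds if $|\eta(x)|\le\varepsilon/3$ for all $x$. It holds with probability $1-N^{-\Omega(1)}$ if $\eta$ is an $\varepsilon/3$-random noise. The queries are non-adaptive. The query complexity and the total running time are at most*
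$$Q\cdot2^{O(\sqrt{\log Q\,\log\log Q})}=Q^{1+o(1)}.$$

This is optimal up to the factor $Q^{o(1)}$, even without noise and even if only the frequencies are required.

**Theorem 2.** *Let $t\ge3$, $\tau\le1/144$ and $k=t/\sqrt\tau$, with $k^2\log N\le N$. Consider a deterministic, possibly adaptive, algorithm. Suppose that for every $f$ with $1\le\|f\|_2\le2$ and $L_1(\widehat f)\le t$, it lists at most $N/2$ frequencies, among them all the $\tau$-significant ones. Then it makes $\Omega(k^2\log N/\log k)$ queries on some such $f$.*

Theorem 1 improves on the prior algorithms in three ways.

1. **Complexity.** For $k=\log^aN$ with $a$ fixed, the complexity of the problem is $(\log N)^{2a+1+o(1)}$. The best previous running times had exponent $2a+11/2$, or $2a+3$ after $\mathrm{poly}(N)$ preprocessing.
2. **Uniformity.** The algorithm works for every $N$, and it needs no preprocessing.
3. **Noise.** The tolerated level rises from $\tau/3$ in [Aka10] to $\sqrt\tau/3$. Noise of modulus $\sqrt\tau$ can erase a significant coefficient, so at most a factor of 3 remains.

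**Remarks.** (i) The gain in complexity is in the power of $\log N$. When $k$ is very large, say $k=N^{\Omega(1)}$, the bounds of [MZIC19, LN20] are already $Q^{1+o(1)}$ (apart from preprocessing), with a smaller lower-order factor than ours. Those works also bound the error by the $L_1$ norm of the tail of $\widehat f$, which we do not address.

(ii) Theorem 2 follows by duality from a rank bound of Alon [Alo09], and we claim little novelty for it. A lower bound of $\Omega(k^2)$ for entrywise recovery is due to Ganguly [Gan08]. Alon's bound is applied to incoherent matrices in [NNW14, LN20].

### 1.2 New Tool: Hashing with Few and Short Progressions

#### 1.2.1 Definitions

Let $e(u)=e^{2\pi iu}$, let $\|u\|$ be the distance from $u$ to $\mathbb Z$, and let $[D]=\{0,\dots,D-1\}$. A vector $\theta\in(\mathbb R/\mathbb Z)^T$ generates the rank $T$ progression $(m\cdot\theta)_{m\in[D]^T}$. The bias of this progression at an integer $\beta$ is $K(\beta\theta)$, where
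$$K(u)=\mathop{\mathbb E}_{m\in[D]^T}e(m\cdot u).$$
Put $\Phi(u)=\min\{1,1/(D\|u\|)\}$. For a family of vectors $\theta_i=(\theta_{i,1},\dots,\theta_{i,T})$, put
$$\Phi_i(\beta)=\prod_{j=1}^T\Phi(\beta\theta_{i,j}).$$
Then $|K(\beta\theta_i)|\le\Phi_i(\beta)$. One may view $\beta\mapsto\beta\theta_i$ as a hash function with about $D^T$ buckets, and $\Phi_i(\beta-\gamma)$ as a soft indicator that $\beta$ and $\gamma$ collide.

#### 1.2.2 Our Result

**Theorem 3.** *Let $D,H\ge2$ and $1\le T<d$ be integers with $D^{d-T-1}\ge\log H$, and let $R=D^d$. In deterministic time $R\cdot\mathrm{polylog}\,R$ one can construct vectors $\theta_i$, $i\in[D]^d$, whose coordinates are fractions with prime denominators $O(R\log R)$, such that for every integer $0<|\beta|\le H$,*
$$\mathop{\mathbb E}_i\Phi_i(\beta)\le2(b/D)^T,\qquad\text{where } b=O(\log^2D\cdot\log R).$$

**Remarks and comparison to prior works.** Ignore lower-order factors. Theorem 3 then gives collision probability $1/k$ with $k\log H$ hash functions of $k$ buckets each.

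1. Reduction modulo primes, as in [Iwe10], needs $k\log H$ buckets.
2. Following this reduction by one step of the construction of Ajtai, Iwaniec, Komlós, Pintz and Szemerédi [AIK+90] gives $k$ buckets, but $k^2\log H$ functions. This is the case $T=1$. Our proof iterates their step.
3. Small biased sets of almost optimal size are known [TS17, JM21, HMZ26]. They come from walks on expanders. Our decoder needs more than small bias: the set must split into progressions whose biases are small on average *in absolute value*.

### 1.3 Paper Organization

Section 2 outlines the proof and Section 3 collects preliminaries. Section 4 proves Theorem 3. Section 5 presents the algorithm and proves Theorem 1. Section 6 proves Theorem 2, and Section 7 concludes.

## 2 Proof Overview

Let $k=t/\varepsilon$. The standard approach hashes the spectrum $k\log N$ times. It loses one factor of $\log N$ in the number of buckets, and a second in reading the $\log N$ bits of a frequency from each bucket. We remove both losses.

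**Hashing.** We build the hash function in $T$ steps. Each step makes one of $D$ choices and multiplies the number of buckets by $D$. It reduces $\beta$ modulo a prime $p$ and then hashes the residue. If $p\nmid\beta$, only about $b$ of the $D$ choices make $\beta$ collide with zero.

The prime depends on *all previous choices*, so every internal node of the tree of choices has its own prime. At most $\log H$ nodes in the entire tree have a prime dividing $\beta$. Hence the number of colliding nodes grows by a factor of about $b$ per level, while the number of nodes grows by a factor of $D$.

**Locating.** We arrange the hash functions as the points of a cube $[D]^d$. From each bucket we read only $Q^{o(1)}$ bits: one residue of the frequency, and the buckets that this frequency occupies under the neighboring hash functions. These pointers join the buckets of a large coefficient into a cluster. We find the clusters by merging subcubes, and we recover each frequency by Chinese remaindering with errors.

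Linking short pieces of an index along a graph is an idea of Gilbert, Li, Porat and Strauss [GLPS17] and of Larsen, Nelson, Nguyen and Thorup [LNNT16]. We give a deterministic clustering procedure suited to the cube.

**Noise.** Each bucket value is an average of function values multiplied by phases, so the noise is not amplified. A concentration argument shows that almost all hash functions see almost no more than the expected amount of noise.

## 3 Preliminaries

**Notation.** Logarithms are in base 2. For $f\colon\mathbb Z_N\to\mathbb C$ we write $\chi_\alpha(x)=e(\alpha x/N)$, $\widehat f(\alpha)=\mathbb E_xf(x)\overline{\chi_\alpha(x)}$ and $\|f\|_2^2=\mathbb E_x|f(x)|^2$. Note that $|f(x)|\le L_1(\widehat f)$. We use the fact that the $j$-th prime is $O(j\log j)$.

### 3.1 Kernels and Interpolation

Summing a geometric series gives $|\mathbb E_{m\in[D]}e(mu)|\le1/(2D\|u\|)$. If $\|u\|\ge1/D$ and $|\xi|\le1/(2D)$, then $\|u+\xi\|\ge\|u\|/2$. Therefore
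$$|K(\beta\theta_i+\xi)|\le\Phi_i(\beta)\qquad\text{whenever }\max_j|\xi_j|\le1/(2D).\tag{1}$$

Our progressions lie in $\mathbb R/\mathbb Z$, so we interpolate the input. This is done with Gaussians in [MZIC19]; linear interpolation suffices here. Let $\Lambda(u)=\max\{0,1-|u|\}$. Its Fourier transform is $\sigma(u)=(\sin\pi u/\pi u)^2$.

**Lemma 4.** *For $g\colon\mathbb Z_N\to\mathbb C$ and $u\in\mathbb R$,*
$$\sum_{x\in\mathbb Z}\Lambda(Nu-x)g(x)=\sum_{\beta\in\mathbb Z}\widehat g(\beta)\,\sigma(\beta/N)\,e(\beta u).$$
*Over any residue class modulo $N$, the weights $\sigma(\beta/N)$ sum to 1, and those with $|\beta|>N^2$ sum to at most $1/N$. Moreover, $\sigma(\beta/N)\ge0.99$ for $|\beta|\le N/20$.*

**Proof.** The left side is continuous and 1-periodic. Its $\beta$-th Fourier coefficient is $\frac1N\sum_{x\in[N]}g(x)e(-\beta x/N)\sigma(\beta/N)$, and these coefficients are absolutely summable. This gives the identity. Taking $g$ to be a character and $u=0$ shows that the weights in a class sum to 1. The tail is at most $\frac2{\pi^2}\sum_{j\ge N}j^{-2}\le1/N$. Finally, $\sigma(u)\ge1-(\pi u)^2/3$. ∎

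### 3.2 Cited Results

**Fact A (McDiarmid [McD89]).** Let $Z$ be a function of independent variables, such that changing the $x$-th variable changes $Z$ by at most $c_x$. Then $\Pr[Z\ge\mathbb EZ+u]\le\exp(-2u^2/\sum_xc_x^2)$ for all $u>0$.

**Fact B (Legendre; [HW08, Theorem 184]).** If $|y-u/v|<1/(2v^2)$ for integers $u$ and $v\ge1$, then $u/v$ is a convergent of the continued fraction of $y$.

**Fact C (Alon [Alo09]).** Let $1/(2\sqrt n)\le\delta<1/4$. A real $n\times n$ matrix whose diagonal entries are at least $1/2$ in absolute value, and whose other entries are at most $\delta$ in absolute value, has rank $\Omega\big(\log n/(\delta^2\log(1/\delta))\big)$.

## 4 The Explicit Construction

Let $q_y$, $y\in[D]$, be the first $D$ primes, and let $q=O(D\log D)$ be the largest of them.

**Proof of Theorem 3.** Consider the strings over $[D]$ whose length is between $d-T$ and $d$. They form a forest of $D$-ary trees of depth $T$, with $D^{d-T}$ roots and $R$ leaves. There are at most $R$ internal nodes. Give each internal node $v$ its own prime $p_v>q$, using the smallest primes available. Then $p_v=O(R\log R)$.

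Label the edge from $v$ to its child $vy$ by
$$\theta_{v\to vy}=\frac{q_y^{-1}\bmod p_v}{p_v}.$$
For a leaf $i$, let $\theta_i$ be the vector of the $T$ labels on the path from its root to $i$. A sieve and Euclid's algorithm compute all of this in time $R\cdot\mathrm{polylog}\,R$.

Fix $0<|\beta|\le H$. Define the weight of a node to be the product of $\Phi(\beta\theta)$ over the labels $\theta$ on the path from its root. All weights are at most 1, and the leaf $i$ has weight $\Phi_i(\beta)$. Let $W_j$ be the total weight at depth $j$. Let $n_j$ be the number of nodes $v$ at depth $j$ with $p_v\mid\beta$. The primes are distinct, so $\sum_jn_j\le\log H$.

Suppose that $p_v\nmid\beta$. By Lemma 5 below, the children of $v$ have total weight at most $b$ times the weight of $v$, where $1\le b=O(\log^2D\log R)$. If instead $p_v\mid\beta$, the children have total weight at most $D$. Hence
$$W_{j+1}\le bW_j+Dn_j.$$
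Since $W_0=D^{d-T}\ge D\log H$, we obtain $W_T\le b^T(W_0+D\log H)\le2b^TD^{d-T}$. Dividing by $R=D^d$ proves the theorem. ∎

It remains to analyze one node. The divisibility argument is that of [AIK+90].

**Lemma 5.** *Let $p>q$ be a prime with $p\nmid\beta$, and let $\theta_y=(q_y^{-1}\bmod p)/p$. Then $\sum_{y\in[D]}\Phi(\beta\theta_y)=O(\log^2D\log p)$.*

**Proof.** We may assume that $0<|\beta|\le p/2$. Suppose that $\|\beta\theta_y\|\le u$. Let $r$ be the residue of $\beta q_y^{-1}$ modulo $p$ of least absolute value, so $|r|\le up$. Then
$$q_yr=\beta+jp\qquad\text{for an integer } |j|\le uq+1/2.$$
The integer $\beta+jp$ is nonzero and at most $p^2$ in absolute value, so it has at most $2\log p$ prime divisors. Thus at most $(2uq+2)\cdot2\log p$ values of $y$ satisfy $\|\beta\theta_y\|\le u$. For $u=2^l/D$ with $l\ge0$, this count is $O(2^l\log D\log p)$. The lemma now follows from
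$$\Phi(z)\le\sum_{l=0}^{\lceil\log D\rceil}2^{1-l}\,\mathbf 1\big[\|z\|\le2^l/D\big].\qquad∎$$

## 5 Deterministically Finding Significant Fourier Coefficients

### 5.1 The SFT Algorithm

**Parameters.** Let $k=t/\varepsilon$, so that $Q=k^2\log N$. Set
$$\lambda=\big\lceil\sqrt{\log Q\log\log Q}\,\big\rceil,\quad D=2^\lambda,\quad T=\lceil\log_Dk\rceil+20,\quad d=T+1+\lceil\log_D(3\log N)\rceil.$$
Let $R=D^d$. Let $E$ be the least power of two that is at least $200TD$, and let $B=E^T$. Our goal is complexity $Q\cdot D^{O(1)}$.

If $Q$ is below a suitable absolute constant, or if $N<QD^{14}$, we will use the FFT. So assume for now that $Q$ is large and $N\ge QD^{14}$.

We have $k\log N\le R\le D^{24}k\log N$. Hence $d\le2(\log Q)/\lambda$, which gives
$$400d\le\log Q,\qquad(\log Q)^d\le D^2,\qquad B\le(400T)^TD^T\le D^{23}k.\tag{2}$$
Apply Theorem 3 with $H=N^3$. Here $b=O(\lambda^2\log Q)\le\log^3Q$, so $b^T\le D^6$ by (2). Also $D^T\ge kD^{20}$. Writing $\kappa=D^{-13}/k$, we get
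$$\mathop{\mathbb E}_i\Phi_i(\beta)\le\kappa/2\quad\text{for }0<|\beta|\le N^3,\qquad\text{and}\qquad1/N\le\kappa/4.\tag{3}$$

**Blocks and shifts.** We call the indices $i\in[D]^d$ *blocks*, and identify them with the integers $0,\dots,R-1$. Two blocks are *adjacent* if they differ in exactly one coordinate.

Let $n$ be the least power of two that is at least $5\log N$. Note that $n$ divides $R$. Let $P_0,\dots,P_{n-1}$ be the first $n$ primes above $n$; they are at most $n^2$.

Let $\mathcal P_i$ consist of $P_{i\bmod n}$ together with the denominators of all the vectors $\theta_j$ with $j$ adjacent to $i$. Put $s_i=2i/N$ and
$$S_i=\{s_i\}\cup\{s_i+2^l/p:\ p\in\mathcal P_i,\ 0\le l\le\lceil\log p\rceil\}.$$
All these primes are $Q^{O(1)}$. Hence $|S_i|=O(dDT\log Q)\le D^2$.

**Clipping.** We replace each oracle answer by the nearest point of the disc of radius $t$. Since $|f(x)|\le t$, this does not increase $|\eta(x)|$, and it preserves independence. From now on, $|\eta(x)|\le2t$.

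**Buckets.** Split $\mathbb Z_N$ into 20 intervals, called *windows*, with left endpoints $\lfloor jN/20\rfloor$. The frequencies in a window with left endpoint $\omega$ have the form $\omega+\beta$ with $0\le\beta\le N/20$. For this window let
$$F'(u)=\sum_{x\in\mathbb Z}\Lambda(Nu-x)f'(x)e(-\omega x/N).$$
Each value of $F'$ costs two queries. For $s\in S_i$ and $z\in\mathbb Z_E^T$, define the bucket value
$$V_{i,s}(z)=\mathop{\mathbb E}_{m\in[D]^T}F'(s+m\cdot\theta_i)\,e(-m\cdot z/E).\tag{4}$$

Let $h_i(\beta)\in\mathbb Z_E^T$ be $E\beta\theta_i$ rounded coordinatewise to the nearest integer, with ties rounded up. It depends only on the residues of $\beta$ modulo the denominators of $\theta_i$. Put
$$K_i(\beta)=K\big(\beta\theta_i-h_i(\beta)/E\big).$$

**Algorithm 6 (SFT).**

1. Construct the vectors $\theta_i$ and the sets $S_i$.
2. For each window, with left endpoint $\omega$:
   - (a) *Hash.* For every $i$ and every $s\in S_i$, compute all the values $V_{i,s}(z)$ by a $T$-dimensional FFT.
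   - (b) *Locate.* For every *node* $(i,z)$ and every $p\in\mathcal P_i$, guess a residue modulo $p$. Do this by applying Lemma 9 to the phases of the ratios $V_{i,s_i+2^l/p}(z)/V_{i,s_i}(z)$. Undefined phases are set to zero.
   - (c) *Link.* For every $j$ adjacent to $i$, let $\pi_{ij}(z)$ be the value of $h_j$ given by these guesses. Join $(i,z)$ to $(j,z')$ if $\pi_{ij}(z)=z'$ and $\pi_{ji}(z')=z$.
   - (d) *Cluster.* Apply Lemma 10 to the resulting graph.
   - (e) *Decode.* For each cluster and each $c\in[n]$, take a most common guess modulo $P_c$ among the nodes $(i,z)$ of the cluster with $i\equiv c\pmod n$, or zero if there is no such node. Apply Lemma 11 to obtain at most one candidate $\beta$. Keep it if $0\le\beta\le N/20$ and $\omega+\beta$ lies in the window.
   - (f) *Estimate.* For each candidate kept, compute
   $$val_{\omega+\beta}=\mathop{\mathbb E}_i\frac{V_{i,s_i}(h_i(\beta))\,e(-\beta s_i)}{\sigma(\beta/N)\,K_i(\beta)}.$$
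3. *Sieve.* Output the pairs $(\alpha,val_\alpha)$ with $|val_\alpha|\ge0.6\,\varepsilon$.

**Precision.** Sample points and hash values are computed exactly, as rationals of $O(\log N+\log^2Q)$ bits. Complex numbers are scaled by $1/t$ and held to $O(\log Q)$ bits. This keeps the rounding error in each bucket value and in each estimate below $\varepsilon/100$, and makes the rounding error in phases negligible. Each elementary operation costs $\mathrm{polylog}\,Q$ word operations.

### 5.2 Proof of Theorem 1

For $s\in S_i$, let $\mu_{i,s}$ be the probability distribution on $\mathbb Z_N$ with which (4) reads the input:
$$\mu_{i,s}(x)=\mathop{\mathbb E}_m\sum_{x'\equiv x\ (\mathrm{mod}\ N)}\Lambda\big(N(s+m\cdot\theta_i)-x'\big).$$
Define
$$\nu_{i,s}=\sum_x\mu_{i,s}(x)|\eta(x)|,\qquad Z=\mathop{\mathbb E}_i\sum_{s\in S_i}\max\{0,\ \nu_{i,s}-\varepsilon/3\}.$$
These quantities do not depend on the window. Within a window, write $a_\beta=\widehat f(\omega+\beta)\sigma(\beta/N)$ for $\beta\in\mathbb Z$.

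We use five lemmas, which are proved in Sections 5.3–5.5.

**Lemma 7 (Buckets).** *Let $0\le\beta\le N/20$. Then $|K_i(\beta)|\ge0.99$ for every $i$. Moreover, there are numbers $\ell_i\ge0$ with $\mathbb E_i\ell_i\le\varepsilon D^{-13}$ such that, for all $i$ and all $s\in S_i$, the computed bucket values satisfy*
$$\big|V_{i,s}(h_i(\beta))-a_\beta K_i(\beta)e(\beta s)\big|\le\ell_i+\nu_{i,s}+\varepsilon/100.$$

**Lemma 8 (Noise).** *If $\eta$ is an $\varepsilon/3$-random noise, then $Z\le2\varepsilon D^{-4}$ with probability at least $1-1/N$.*

**Lemma 9 (Phases).** *Suppose we are given $\varphi_l$ with $\|\varphi_l-2^l\beta/p\|<1/8$ for $0\le l\le\lceil\log p\rceil$. Then $\beta\bmod p$ can be computed in $O(\log p)$ steps.*

**Lemma 10 (Clusters).** *Consider a graph on the $RB$ nodes $(i,z)$ that consists of a partial matching between each pair of adjacent blocks. In deterministic time $RB\cdot D^{O(1)}$ one can find at most $2B$ disjoint sets of nodes, called clusters, each with at most one node per block, with the following property.*

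*Let $J$ be any set of fewer than $R/D^2$ blocks. Let $h$ be any map such that $(i,h(i))$ is joined to $(j,h(j))$ for all adjacent $i,j\notin J$. Then some cluster contains at least $0.9R$ of the nodes $(i,h(i))$ with $i\notin J$.*

**Lemma 11 (Residues).** *Given one residue modulo each $P_c$, in time $\log N\cdot\mathrm{polylog}\,Q$ one can output at most one integer, with the following guarantee. If some $\beta\in[N]$ agrees with at least $4n/5$ of the residues, then the output is $\beta$.*

**Proof of Theorem 1.** If $|\eta|\le\varepsilon/3$ everywhere, then $Z=0$. In view of Lemma 8, we may therefore assume in both noise models that $Z\le2\varepsilon D^{-4}$.

*Every large coefficient becomes a candidate.* Let $\omega+\beta$ lie in the current window, with $|\widehat f(\omega+\beta)|\ge\varepsilon$. Let $J$ be the set of blocks $i$ such that $\ell_i>\varepsilon/100$, or $\nu_{i,s}>\varepsilon/3+\varepsilon/100$ for some $s\in S_i$. By Markov's inequality,
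$$|J|/R\le100\,(D^{-13}+2D^{-4})<D^{-2}.$$

Fix $i\notin J$. In Lemma 7, the main term has modulus at least $0.98\varepsilon$ and the error is at most $0.364\varepsilon$. Their ratio is less than $0.372<\sin(\pi/8)$. So each $V_{i,s}(h_i(\beta))$ has the phase of its main term up to an error of less than $1/16$ of a turn.

The factor $a_\beta K_i(\beta)e(\beta s_i)$ cancels in the ratios of Step 2(b). These ratios therefore give $2^l\beta/p$ modulo 1 with error less than $1/8$. By Lemma 9, all the guesses at the node $(i,h_i(\beta))$ are the true residues of $\beta$.

It follows that $(i,h_i(\beta))$ is joined to $(j,h_j(\beta))$ for all adjacent $i,j\notin J$. The edges of Step 2(c) form partial matchings, because a link requires both pointers to agree. By Lemma 10, some cluster contains correct nodes in at least $0.9R$ blocks.

The residue classes of blocks modulo $n$ all have the same size. So in at least $4n/5$ of these classes, more than half of the blocks contribute a correct node to the cluster. For those classes the most common guess is correct. By Lemma 11, $\beta$ is a candidate.

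*Every candidate is estimated well.* Lemma 7 applies to every candidate, whatever its size. Also $\mathbb E_i\nu_{i,s_i}\le\varepsilon/3+Z$. Hence
$$|val_{\omega+\beta}-\widehat f(\omega+\beta)|\le\frac{\varepsilon D^{-13}+\varepsilon/3+Z+\varepsilon/100}{0.98}+\frac\varepsilon{100}\le0.38\,\varepsilon.$$
The sieve thus keeps every coefficient of modulus at least $\varepsilon$, and keeps none of modulus below $0.22\varepsilon$.

*Complexity.* There are at most $2RD^2D^T$ queries, and they do not depend on $f'$. Steps 1 and 2(a)–(d) take time $RB\cdot D^{O(1)}$. Steps 2(e) and 2(f) take time $R\cdot D^{O(1)}$ for each of at most $2B$ clusters. By (2), $RB\le QD^{47}$, so the total is $Q\cdot D^{O(1)}$.

*The remaining cases.* Suppose that $Q$ is bounded, in which case so is $N$, or that $N<QD^{14}$. Read all of $f'$, clip it, and compute its Fourier transform in $O(N\log N)$ arithmetic operations [Blu70]. Then apply the sieve. This takes time $Q\cdot D^{O(1)}$.

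Every coefficient is computed with error at most $\mathbb E_x|\eta(x)|+\varepsilon/100$. For random noise, Fact A shows that $\mathbb E_x|\eta(x)|\le\varepsilon/3+\varepsilon/30$, except with probability $\exp(-N/(1800k^2))$. This probability is $N^{-\Omega(1)}$, because $Q\le N$. So the error is again at most $0.38\varepsilon$. ∎

### 5.3 Buckets and Noise

**Proof of Lemma 7.** Let $\xi=\beta\theta_i-h_i(\beta)/E$, taken modulo 1 so that $|\xi_j|\le1/(2E)$. Then
$$|K_i(\beta)-1|\le2\pi\mathop{\mathbb E}_m|m\cdot\xi|\le\frac{\pi TD}{2E}\le0.01.$$

The noise contributes at most $\nu_{i,s}$ to (4), and rounding contributes at most $\varepsilon/100$. By Lemma 4, the contribution of $f$ to $V_{i,s}(h_i(\beta))$ is
$$\sum_{\gamma\in\mathbb Z}a_\gamma\,e(\gamma s)\,K\big((\gamma-\beta)\theta_i+\xi\big).$$
The term $\gamma=\beta$ is the main term. By (1), the sum of the other terms has modulus at most
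$$\ell_i:=\sum_{\gamma\ne\beta}|a_\gamma|\,\Phi_i(\gamma-\beta).$$
Lemma 4 gives $\sum_\gamma|a_\gamma|\le t$ and $\sum_{|\gamma|>N^2}|a_\gamma|\le t/N$. So (3) gives $\mathbb E_i\ell_i\le t(\kappa/2+1/N)\le t\kappa=\varepsilon D^{-13}$. ∎

**Proof of Lemma 8.** Applying Lemma 4 to the indicator function of $x$ gives
$$\mu_{i,s}(x)=\frac1N\sum_{\beta\in\mathbb Z}\sigma(\beta/N)\,e\big(\beta(s-x/N)\big)\,K(\beta\theta_i).\tag{5}$$
Hence $\mu_{i,s}(x)\le w_i:=\frac1N\sum_\beta\sigma(\beta/N)\Phi_i(\beta)$. Split this sum into $\beta=0$, $0<|\beta|\le N^2$ and $|\beta|>N^2$. By Lemma 4 and (3),
$$\mathop{\mathbb E}_iw_i\le1/N+\kappa/2+1/N\le\kappa.$$

*The expectation.* After clipping, $\mathbb E|\eta(x)|^2\le2t\varepsilon/3\le k\varepsilon^2$. So $\nu_{i,s}$ has mean at most $\varepsilon/3$ and variance at most $k\varepsilon^2w_i$. By the Cauchy–Schwarz inequality,
$$\mathbb EZ\le D^2\varepsilon\sqrt{k\kappa}\le\varepsilon D^{-4}.$$

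*The deviation.* Changing $\eta(x)$ changes $Z$ by at most $2t\rho(x)$, where $\rho=\mathbb E_i\sum_{s\in S_i}\mu_{i,s}$. We claim that
$$\sum_x\rho(x)^2\le D^{-9}/Q.\tag{6}$$
Given (6), Fact A with $u=\varepsilon D^{-4}$ bounds the failure probability by $\exp(-D\log N/2)\le1/N$. We prove (6) in two cases.

Suppose first that $\log N\le D$. Grouping the terms of (5) by residue class, we can write $\rho(x)=\frac1N\sum_{c\in\mathbb Z_N}C_c\,e(-cx/N)$. Here $|C_0|\le D^2$. For $c\ne0$, Lemma 4 and (3) give $|C_c|\le D^2(\kappa/2+1/N)\le D^2\kappa$. By Parseval's identity,
$$\sum_x\rho(x)^2\le D^4\Big(\frac1N+\kappa^2\Big)\le\frac{D^{-10}}Q+\frac{D^{-22}\log N}Q\le\frac{D^{-9}}Q.$$

Now suppose that $\log N>D$. A sample point of block $i$ is $2i/N$ plus a fraction whose denominator is a product of at most $T+1$ primes of size $Q^{O(1)}$. This denominator is $2^{O(\log^2Q)}$, which is at most $N^{1/4}$ because $\log N>2^\lambda$. Likewise $R\le N^{1/4}$.

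Two such fractions are either equal modulo 1 or at least $N^{-1/2}$ apart. In either case, sample points of different blocks are at least $2/N$ apart modulo 1. So different blocks read disjoint subsets of $\mathbb Z_N$, and
$$\sum_x\rho(x)^2\le\frac1{R^2}\sum_iD^4w_i\le\frac{D^4\kappa}R\le\frac{D^{-9}}Q,$$
where we used $R\ge k\log N$. ∎

### 5.4 Clustering

**Proof of Lemma 10.** Let $\zeta=1/(30d)$. An *$\ell$-cube* is a set of $D^\ell$ blocks obtained by fixing the last $d-\ell$ coordinates. Each $(\ell+1)$-cube is the union of $D$ $\ell$-cubes, which we call its *parts*.

*The procedure.* At level $\ell$ we maintain disjoint clusters. Each lies over one $\ell$-cube and has at most one node per block. At level 0 the clusters are the single nodes.

To pass to level $\ell+1$, treat each $(\ell+1)$-cube separately. Say that two clusters in different parts are *linked* if more than $D^\ell/2$ edges join them. Say also that each cluster is linked to itself. Let $\Gamma(C)$ be the set of clusters linked to $C$.

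A node has at most one edge into any other part, and a cluster has at most $D^\ell$ nodes. Hence $\Gamma(C)$ contains at most one cluster from each part. In particular, $|\Gamma(C)|\le D$.

Call $C'\in\Gamma(C)$ a *friend* of $C$ if $|\Gamma(C)\cap\Gamma(C')|\ge(1-\zeta)D$. Scan all the clusters $C$ of level $\ell$, in any order. Whenever $C$ has at least $(1-\zeta)D$ unused friends, merge all its unused friends into a cluster of level $\ell+1$, and mark them as used.

The links are found by sorting the edges. The friends are found in time $O(D^2)$ per cluster. So the total time is $RB\cdot D^{O(1)}$. Each cluster of level $d$ has at least $(1-\zeta)^dR\ge R/2$ nodes, so there are at most $2B$ of them. These are the output.

*The analysis.* Fix $J$ and $h$. Call the nodes $(i,h(i))$ with $i\notin J$ *good*. Call a 0-cube *fine* if its block is outside $J$. Call an $(\ell+1)$-cube *fine* if at least $(1-\zeta)D$ of its parts are fine.

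The fraction of cubes that are not fine grows by a factor of at most $1/\zeta$ per level. By (2), $\zeta^{-d}\le D^2$. Since $|J|<R/D^2$, the whole cube $[D]^d$ is fine.

We show by induction that over each fine $\ell$-cube there is a level $\ell$ cluster with at least $(1-3\zeta)^\ell D^\ell$ good nodes. Since $(1-3\zeta)^d\ge0.9$, this proves the lemma. The case $\ell=0$ is immediate.

Take a fine $(\ell+1)$-cube. Let $\mathcal K$ consist of one such cluster from each fine part, so $|\mathcal K|\ge(1-\zeta)D$. Every member of $\mathcal K$ has at least $0.9D^\ell$ good nodes. Any two members are therefore joined by at least $0.8D^\ell$ edges. Thus all members of $\mathcal K$ are linked to each other, and so they are friends of each other.

Some member of $\mathcal K$ gets used. Indeed, if none is used before the scan first reaches $\mathcal K$, then a merge takes place at that moment and uses them all.

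Consider a merge, triggered by some cluster $C$, that uses some $C'\in\mathcal K$. We have $\mathcal K\subseteq\Gamma(C')$, so $|\Gamma(C')\setminus\mathcal K|\le\zeta D$. Since $C'$ is a friend of $C$, it follows that $|\Gamma(C)\cap\mathcal K|\ge(1-2\zeta)D$. Hence $|\Gamma(C)\setminus\mathcal K|\le2\zeta D$.

The merge uses at least $(1-\zeta)D$ members of $\Gamma(C)$. At least $(1-3\zeta)D$ of these belong to $\mathcal K$. The merged cluster therefore has at least $(1-3\zeta)^{\ell+1}D^{\ell+1}$ good nodes. ∎

### 5.5 Recovering the Frequency

Both remaining lemmas are standard, and we prove them for completeness. For the first, compare [HIKP12, LN20]. For the second, compare [Man76, GRS00].

**Proof of Lemma 9.** Let $l^*=\lceil\log p\rceil$ and $u_{l^*}=\varphi_{l^*}$. For $l=l^*-1,\dots,0$, let $u_l$ be the solution of $2u_l\equiv u_{l+1}\pmod1$ that is nearer to $\varphi_l$.

We claim that $\|u_l-2^l\beta/p\|<2^{l-l^*}/8$. By induction, one of the two solutions satisfies this bound. That solution is within $1/16+1/8<1/4$ of $\varphi_l$, so it is the one chosen.

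Thus $\|u_0-\beta/p\|<1/(8p)$, and rounding $pu_0$ gives $\beta\bmod p$. ∎

**Proof of Lemma 11.** Let $M=\prod_cP_c\ge n^n$ and $G_0=n^{2n/5}$. Then $M/G_0^2\ge n^{n/5}>2N$.

Compute the integer $Y\in[M]$ that has the given residues. Search for a convergent $y$ of $Y/M$ with denominator at most $G_0$ such that $0\le Y-My<N$. If one is found and $Y-My$ is an integer, output it. There is at most one such $y$, since distinct fractions with denominators at most $G_0$ differ by at least $G_0^{-2}>N/M$.

Suppose that $\beta\in[N]$ agrees with at least $4n/5$ of the residues. Let $G$ be the product of the primes at which it disagrees. Then $G\le(n^2)^{n/5}=G_0$, and $Y-\beta=uM/G$ for some integer $u$. Hence
$$0\le\frac YM-\frac uG=\frac\beta M<\frac1{2G_0^2}.$$
By Fact B, $u/G$ is a convergent of $Y/M$. So the output is $\beta$.

The computation takes $O(n\log n)$ arithmetic operations on integers of $O(\log n)$ words, and $\log n=O(\log Q)$. ∎

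## 6 The Lower Bound

**Proof of Theorem 2.** Put $\varepsilon=\sqrt\tau\le1/12$, and note that $k=t/\varepsilon\ge36$. Run the algorithm on the constant function $3/2$. Let $U$ be the set of points it queries, and let $L$ be its output.

Suppose that $g$ vanishes on $U$, with $L_1(\widehat g)\le t/2$ and $\|g\|_2\le1/2$. Then $3/2+g$ is a legal input, and it produces the same run. Therefore
$$|\widehat g(\alpha)|<2\varepsilon\qquad\text{for all }\alpha\notin L\cup\{0\}.\tag{7}$$

*Case $k>N^{1/4}$.* Here it suffices to prove that $|U|=\Omega(k^2)$. We may assume that $|U|\le N/2$, since $N\ge k^2$. Pick $\alpha\notin L\cup\{0\}$, and let $g=4\varepsilon\chi_\alpha\cdot(1-\mathbf 1_U)$.

Then $\|g\|_2\le1/3$ and $\widehat g(\alpha)\ge2\varepsilon$. By Parseval's identity and the Cauchy–Schwarz inequality, $L_1(\widehat g)\le4\varepsilon(1+\sqrt{|U|})$. So (7) forces $4\varepsilon(1+\sqrt{|U|})>t/2$. That is, $\sqrt{|U|}>k/8-1$.

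*Case $k\le N^{1/4}$.* Let $\mathcal W\subseteq\mathbb C^N$ be the space of Fourier transforms of the functions that vanish on $U$. Its annihilator has dimension $|U|$. We use unnormalized norms on $\mathbb C^N$. Scaling (7) gives
$$|c_\alpha|\le4\varepsilon\big(\|c\|_1/t+\|c\|_2\big)\qquad\text{for all }c\in\mathcal W\text{ and }\alpha\notin L\cup\{0\}.$$
By the Hahn–Banach theorem, the unit vector at $\alpha$ can be written as $r_\alpha+u_\alpha+v_\alpha$, where $r_\alpha$ annihilates $\mathcal W$, $\|u_\alpha\|_\infty\le4/k$ and $\|v_\alpha\|_2\le4\varepsilon$.

Each $v_\alpha$ has at most $16t^2$ entries of modulus above $1/k$. Form a graph on the frequencies outside $L\cup\{0\}$, joining $\alpha\neq\alpha'$ if $|v_\alpha(\alpha')|>1/k$ or $|v_{\alpha'}(\alpha)|>1/k$. Its average degree is at most $32t^2$. By Turán's theorem it has an independent set $I$ with
$$|I|\ge\frac{N/2-1}{32t^2+1}\ge\frac N{100t^2}\ge\frac N{k^2}\ge\sqrt N\ge k^2.$$

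Consider the real matrix $(\mathrm{Re}\,r_\alpha(\alpha'))_{\alpha,\alpha'\in I}$. Its rank is at most $2|U|$. Its diagonal entries are at least $1-4/k-4\varepsilon\ge1/2$. Its other entries are at most $5/k<1/4$ in absolute value. Fact C with $\delta=5/k$ gives $|U|=\Omega(k^2\log N/\log k)$. ∎

## 7 Conclusions

In the range covered by Theorems 1 and 2, the deterministic SFT problem over $\mathbb Z_N$ has time and query complexity $\big((t^2/\tau)\log N\big)^{1\pm o(1)}$. The upper bound holds under random noise within a constant factor of the largest possible level.

**Application to sparse Fourier approximation.** Extend the output of Theorem 1 by zeros. The result is within $\varepsilon$ of $\widehat f$ in every entry. Keep its $s$ largest entries, and let $f_s$ be the corresponding function.

A coefficient among the $s$ largest of $\widehat f$ that is dropped exceeds any coefficient kept in its place by at most $2\varepsilon$ in modulus. So by the triangle inequality,
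$$\|f-f_s\|_2\le\|f-f_s^{\mathrm{opt}}\|_2+3\varepsilon\sqrt s,$$
where $f_s^{\mathrm{opt}}$ is a best $s$-term approximation of $f$. The assumptions, complexity and noise tolerance are those of Theorem 1.

**Open questions.** Can the factor $2^{O(\sqrt{\log Q\log\log Q})}$ be reduced to $\mathrm{polylog}\,Q$? Our hashing and our clustering each lose a factor of this size. It would also be interesting to obtain the same exponents over all finite abelian groups.
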